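# A Short Proof of One-Iteration Convergence of Khatri-Rao Subspace Alternating Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a simpler proof of the convergence theorem of Lee, Ma, Chiou, Chan and Chi for Khatri-Rao (KR) subspace alternating projections (AP). The theorem assumes an exact covariance model, a mixing matrix with orthonormal columns, and linearly independent source power profiles. It states that AP, started at a standard complex Gaussian point of the KR subspace, almost surely finds a mixing matrix column, up to scale, in one iteration. We prove it by taking inner products of a single eigenvector equation with the columns. The proof uses neither semi-unitarity of the KR product, nor unitary invariance of the Gaussian law, nor uniqueness of eigenvalue decompositions. It applies unchanged whenever the initial coefficients are independent and have no atoms.**

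## I. Introduction

The subject of this paper is a convergence guarantee in blind identification of mixtures of quasi-stationary sources. Lee *et al.* [1] (see also the journal version [2]) recover the mixing matrix one column at a time, by running alternating projections (AP) between a Khatri-Rao (KR) subspace and a set of rank-one matrices. Their main theorem says that, for an ideal model with a semi-unitary mixing matrix, one iteration from a Gaussian start is almost surely enough.

Behind this theorem is the classical idea that a generic combination of jointly diagonalizable matrices reveals their common factors; see [3], [4] and the survey [5]. The proofs closest to our setting fall into two classes. The first determines the law of the eigenvalues by rotational invariance, and then quotes uniqueness of a matrix decomposition. The proof in [1] is of this kind, as is that of Anandkumar *et al.* [6] for a related moment method. The second observes that a tie between eigenvalues is a linear condition on the random coefficients, and then analyzes a complete diagonalizing matrix. This is the route of Ehler *et al.* [7] and of He and Kressner [8], [9] for joint diagonalization.

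This paper shows that the theorem of [1] needs neither the law of the eigenvalues nor a diagonalizing matrix. We write out the eigenvector equation of the one vector that AP computes, and find that only one term in it can be nonzero. The ingredients are not new. The linear treatment of ties appears in [7], [8], and the cancellation is the textbook computation behind the biorthogonality of left and right eigenvectors [10, Sec. 1.4]. Our contribution is to reduce the whole theorem to these two observations, both of which are proved where they are used.

## II. Problem Statement

The ideal model of [1] consists of the local covariance matrices

$$\mathbf{R}_m=\sum_{k=1}^K d_{mk}\,\mathbf{a}_k\mathbf{a}_k^H,\qquad m=1,\ldots,M, \tag{1}$$

where $\mathbf{A}=[\mathbf{a}_1,\ldots,\mathbf{a}_K]\in\mathbb{C}^{N\times K}$ is the unknown mixing matrix and $d_{mk}$ is the power of source $k$ in frame $m$. Two assumptions are in force:

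- (A1) $\mathbf{A}$ is semi-unitary; i.e., $\mathbf{a}_1,\ldots,\mathbf{a}_K$ are orthonormal.
- (A2) The $M\times K$ matrix $[d_{mk}]$ has rank $K$.

Assumption (A1) is the hypothesis of [1, Theorem 1], and (A2) is the standing assumption (A5) of that paper. Any $N\ge K$ is allowed. The task is to find a column of $\mathbf{A}$, up to scale, from $\mathbf{R}_1,\ldots,\mathbf{R}_M$.

## III. Khatri-Rao Subspace

Let the columns of $\mathbf{U}_s$ be an orthonormal basis for the span of $\mathrm{vec}(\mathbf{R}_1),\ldots,\mathrm{vec}(\mathbf{R}_M)$, such as the singular vector basis used in [1]. The range $\mathcal{R}(\mathbf{U}_s)$ is the KR subspace. By (A2), the rows of $[d_{mk}]$ span $\mathbb{C}^K$. Taking linear combinations of (1) therefore gives

$$\mathcal{R}(\mathbf{U}_s)=\Big\{\mathrm{vec}\Big(\sum_{k=1}^K\eta_k\mathbf{a}_k\mathbf{a}_k^H\Big)\ :\ \boldsymbol{\eta}\in\mathbb{C}^K\Big\}. \tag{2}$$

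## IV. Convergence of KR Subspace Alternating Projections

For a square matrix $\mathbf{H}$, let $\mathbf{q}_{\max}(\mathbf{H})$ be any unit eigenvector whose eigenvalue has largest modulus. Let $\phi(x)$ denote the phase of $x$. The algorithm of [1] is given below, with $\mathbf{a}^*\otimes\mathbf{a}$ written as $\mathrm{vec}(\mathbf{a}\mathbf{a}^H)$.

| | The AP algorithm of [1] |
|---|---|
| **given** | $\mathbf{U}_s$ and a starting point $\mathbf{h}\in\mathcal{R}(\mathbf{U}_s)$ |
| **repeat** | $\mathbf{H}:=\mathrm{vec}^{-1}(\mathbf{h})$, $\quad\mathbf{a}:=\mathbf{q}_{\max}(\mathbf{H})$, $\quad\alpha:=e^{j\phi(\mathbf{a}^H\mathbf{H}\mathbf{a})}$, |
| | $\mathbf{h}:=\mathbf{U}_s\mathbf{U}_s^H\,\mathrm{vec}(\alpha\mathbf{a}\mathbf{a}^H)$ |
| **output** | $\mathbf{a}$, on stopping |

**Theorem 1. (One-iteration convergence [1])** *Let (1) hold exactly, assume (A1) and (A2), and start AP at $\mathbf{h}=\mathbf{U}_s\boldsymbol{\zeta}$ with $\boldsymbol{\zeta}\sim\mathcal{CN}(\mathbf{0},\mathbf{I})$. Almost surely, there is an index $r$ such that the first iterate $\mathbf{a}$, and every later one, equals $\mathbf{a}_r$ up to a factor of modulus one. The same is true whenever the entries of $\boldsymbol{\zeta}$ are independent and have no atoms.*

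*Proof:* By (2), the starting matrix is $\mathbf{H}=\sum_k\eta_k\mathbf{a}_k\mathbf{a}_k^H$, and (A1) gives $\eta_k=\mathbf{a}_k^H\mathbf{H}\mathbf{a}_k$. So the map $\boldsymbol{\zeta}\mapsto\boldsymbol{\eta}$ is linear, and by (2) it is onto $\mathbb{C}^K$. Hence $\eta_1$ and the differences $\eta_k-\eta_l$, $k\ne l$, are nonzero linear forms in $\boldsymbol{\zeta}$. Such a form vanishes with probability zero: choose an entry of $\boldsymbol{\zeta}$ that it involves and fix the others, and only one value of that entry gives zero. We may thus assume that $\eta_1\neq0$ and that $\eta_1,\ldots,\eta_K$ are distinct.

Let $\mathbf{a}$ be the first iterate and $\lambda$ its eigenvalue. Since $\mathbf{H}\mathbf{a}_1=\eta_1\mathbf{a}_1$, we have $|\lambda|\ge|\eta_1|>0$, and so

$$\mathbf{0}\ne\lambda\mathbf{a}=\mathbf{H}\mathbf{a}=\sum_{k=1}^K\eta_k(\mathbf{a}_k^H\mathbf{a})\,\mathbf{a}_k. \tag{3}$$

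Multiplying (3) by $\mathbf{a}_k^H$ gives

$$(\lambda-\eta_k)\,\mathbf{a}_k^H\mathbf{a}=0,\qquad k=1,\ldots,K. \tag{4}$$

At most one $\eta_k$ equals $\lambda$, so the sum in (3) has exactly one nonzero term. Hence $\mathbf{a}=c\,\mathbf{a}_r$ for some $r$, and $|c|=1$ because both vectors have unit norm.

Finally, $\mathrm{vec}(\alpha\mathbf{a}\mathbf{a}^H)$ already lies in the subspace (2), so the next matrix is $\alpha\mathbf{a}_r\mathbf{a}_r^H$. Its only nonzero eigenvalue is $\alpha$, whose eigenvectors are multiples of $\mathbf{a}_r$. Every further iteration therefore returns $\mathbf{a}_r$ up to phase and reproduces this matrix. ■

The proof puts no restriction on how $\mathbf{q}_{\max}$ chooses among admissible eigenvectors. It also covers real Gaussian and uniform entries of $\boldsymbol{\zeta}$.

The exclusion of ties cannot be dropped. If $K\ge2$ and the starting matrix is $\mathbf{a}_1\mathbf{a}_1^H+\mathbf{a}_2\mathbf{a}_2^H$, then $(\mathbf{a}_1+\mathbf{a}_2)/\sqrt2$ is an admissible first iterate, and it is not a multiple of any column.

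## V. Comparison and Conclusion

The arguments discussed in Section I all have two tasks: to exclude ties, and to identify the computed eigenvectors. Table I shows how each one does so. The results in [6]–[9] concern other algorithms, and [7]–[9] treat more general matrix families. They are listed because their arguments can be adapted to Theorem 1. Their statement numbers refer to the arXiv versions. We have not examined the full text of [2], and it is not part of the comparison.

TABLE I: Ingredients of the closest proofs.

| Proof | Ties are excluded by | Eigenvectors are identified by |
|---|---|---|
| [1, Thm. 1] | semi-unitarity of the KR product, a unitary change of basis, and Gaussian invariance | uniqueness of the eigenvalue decomposition (quoted) |
| [6, Thm. 4.1] | rotational invariance on the sphere | uniqueness of singular vectors (quoted) |
| [7, Cor. 2.2, (2.5)] | linear forms | matching two diagonalizers through one-dimensional eigenspaces |
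| [8, Lem. 1, Thm. 2] | linear forms | commutation, a block decomposition, and induction |
| [9, Lem. 1] | linear forms | uniqueness of a diagonalizer up to the choice of eigenbases |
| This paper | linear forms | the scalar equation (4) |

Compared with [1], the three steps that determine the law of $\boldsymbol{\eta}$ disappear. Only surjectivity of $\boldsymbol{\zeta}\mapsto\boldsymbol{\eta}$ matters, and that is the content of (2). The rank and identifiability lemmas of [1] are not used either.

Compared with all five earlier arguments, no statement about a complete decomposition is proved or quoted. We do not count multiplicities, extend the columns of $\mathbf{A}$ to a basis of $\mathbb{C}^N$, or compare two diagonalizers. Equations (3) and (4) treat square and tall mixing matrices alike, although zero is a repeated eigenvalue of $\mathbf{H}$ when $N\ge K+2$.

In conclusion, the theorem of [1] follows at full strength from the almost sure nonvanishing of nonzero linear forms and one inner product computation. The original proof is already brief, so the saving lies mainly in the facts that a reader must accept or verify. The proof above quotes no earlier result, and it also makes explicit that the later iterates stay at the recovered column.
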